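# Conditional independence testing is as hard as training

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression-based tests of conditional independence (CI) lose their guarantees when training fails to find the regression function, even if the model class contains it. We ask whether any polynomial-time test can survive such failures. First, we consider all laws generated by circuits of a given size, a model in which CI testing needs only polynomially many observations. If an efficient test has non-trivial power against a single regular alternative, then one efficient algorithm learns the Bayes predictors of every law in the model, and a loss-comparison test detects every polynomially separated alternative. So the no-free-lunch theorem of Shah and Peters extends to efficient tests in this model exactly when no training algorithm always succeeds. For pointwise level, it extends exactly when infinitely-often one-way functions exist. Second, we consider an arbitrary class of bounded regression functions with Gaussian noise. Any test that detects conditional covariance $\varepsilon$ from $n$ observations can be turned, as a black box, into a training algorithm with excess risk $O(\varepsilon+n^{-1/2})$ from $O(n^2)$ observations at any lower noise level. Consequently, testing and training become intractable at the same noise level.

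## 1 Introduction

A test of $H_0:X\perp Y\mid Z$ that is valid for all continuous distributions has no power against any alternative [24]. The usual remedy is to assume a model for $X$ or $Y$ given $Z$, train it, and test with the fitted model. The Generalized Covariance Measure (GCM) [24], the Significance Test of Feature Relevance (STFR) [5] and the conditional randomization test (CRT) [4] are all used this way.

Polo, Sun and Banerjee [22] point out that the fitted model can miss the truth for two reasons. The class may be too small, or the class may be right and the training algorithm may not find the right member. They quantify the damage to several tests. They also propose the Rao-Blackwellized Predictor Test (RBPT), which can keep its level although none of its models converges to the truth.

Their work raises a question about all tests: *if the model is right but cannot be trained, can some test still be valid and powerful?* Information-theoretic lower bounds do not answer it, because exhaustive search trains any model with a short description. The question is computational. A test only has to output one bit, so one might expect testing to be easier than training.

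Our main contributions are the following.

- We prove a zero–one law for the model of all laws generated by small circuits (Theorem 3.3). Non-trivial power against one regular alternative, efficient training on every law, and consistency against all separated alternatives are equivalent. The equivalence uses no unproven assumption.
- If one-way functions exist, every efficient test is powerless in that model against all alternatives without ties in $Z$ (Theorem 3.4). For pointwise level we obtain an exact cryptographic characterization (Theorem 3.5).
- We give an algorithm that extracts an accurate regression function from any valid and powerful test, with no assumption on the model class (Theorem 4.5). Under Gaussian noise, it yields one regression-based test that succeeds whenever any test in a given list does (Corollary 4.7).
- We show by examples that the quadratic sample cost of this algorithm is optimal and that neither of its two assumptions can be dropped.

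## 2 Preliminaries

**Conditional independence testing.** A test $\varphi$ maps $n$ i.i.d. observations of $(X,Y,Z)\sim P$ and a random seed to $\{0,1\}$. Its rejection probability is $\mathbb E_P\varphi$. Tests that use unlabeled pairs $(X,Z)$ are included, since a test may ignore some values of $Y$. We measure dependence by the conditional mutual information $I_P(X;Y\mid Z)$ or, for real $X$ and $Y$, by the GCM parameter
$$\theta(P)=\mathbb E_P[\operatorname{Cov}_P(X,Y\mid Z)].$$

**Training and computation.** Problems are indexed by a size parameter $s$. A randomized algorithm is *efficient* if its running time and sample size are polynomial in $s$. A sequence is *negligible* if it is $O(s^{-c})$ for every $c$. Section 3 uses bit strings and Turing machines. With real data, we count arithmetic, comparisons, sampling from a fixed law and evaluation of a fixed function as single operations.

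**Notation.** Logarithms and entropies $H$ are in base 2. The standard normal distribution function is $\Phi$, and $\xi,\xi_1,\xi_2$ are standard normal variables independent of everything else. Distances between laws are in total variation. Norms and inner products of functions are those of $L^2$ under the law of their argument. The map $\operatorname{clip}$ projects onto $[-1,1]$.

**Related work.** Impossibility results for CI testing [16, 19, 24, 26] and structure-agnostic lower bounds [1] restrict information and place no limit on computation. Other work bounds the errors of particular tests by the errors of their fitted models [2, 10, 20, 21, 22, 23, 27]. Those results show that good training is sufficient for testing. We show that it is necessary, for every test.

The closest results are the equivalences between learning and refutation of Vadhan [29] and Kothari and Livni [17], and the learning algorithms that Hirahara and Nanashima derive from average-case easiness [12, 13]. A refuter must recognize random labels on all the reweighted or relabeled data that boosting creates. In Theorem 3.3 the test has power against only one alternative, and in Theorem 4.5 it works at only one law of $(X,Z)$.

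Several of our tools are borrowed. Algorithm 1 combines a smoothed form of Yao's hybrid argument [31] with boosting against distinguishers [11, 28]. Theorem 3.3 uses flattening and hashing [8, 9], and the link between unpredictability and pseudoentropy [30]. Detecting model error with a second response appears in [15], and splitting a Gaussian response in two is data fission [18]. Theorems 3.4 and 3.5 are applications of standard cryptography, in the spirit of [6] and of the resampling proof of hardness in [16].

## 3 Efficient conditional independence tests when training can fail

### 3.1 Uniform level

The *size* of a Boolean circuit counts its inputs, gates and outputs. A circuit *generates* the law of its output on uniform input bits. Finite-precision generative networks are such circuits, up to a polynomial change of size. We allow a negligible sampling error $\nu(s)=s^{-\log s}$.

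**Definition 3.1.** The model $\mathcal P_s$ consists of the laws of triples of bit strings $(X,Y,Z)$ that are within $\nu(s)$ of a law on the same space generated by a circuit of size at most $s$. The level of a test is
$$\alpha_s(\varphi)=\sup\{\mathbb E_P\varphi: P\in\mathcal P_s\text{ satisfies }H_0\}.$$

There are $2^{O(s\log s)}$ circuits of size $s$. Exhaustive search therefore estimates the Bayes predictors in this model from polynomially many observations. Any remaining failure is a failure of the training algorithm.

As in [24], the alternatives of interest have a continuous-like $Z$, since ties in $Z$ allow exact permutation tests.

**Definition 3.2.** Fix a rational $\gamma\in(0,1/2)$, and put $\ell=\lfloor s^\gamma\rfloor$ and $w=\lfloor\sqrt\ell\rfloor$. A sequence of alternatives $(P_s)$ is *regular* if, for large $s$, $P_s$ is within $\nu(s)$ of the law of
$$Z=\big(U,\,C_Z(U,W,V_0)\big),\qquad X=C_X(Z,W,V_1),\qquad Y=C_Y(Z,W,V_2).\tag{1}$$
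Here $U\in\{0,1\}^\ell$, $W\in\{0,1\}^w$, $V_0$, $V_1$ and $V_2$ are independent uniform strings. The circuit (1) has size at most $\sqrt s$ and is printed by a fixed Turing machine in at most $s$ steps.

The simplest example has $Z=U$, with $X=Y$ a fair coin independent of $Z$. Another is any fixed alternative on $[0,1]^D$ with a Lipschitz density, recorded to $\ell+\lceil\log^3s\rceil$ binary digits, provided its first $j$ digits can be sampled to error $2^{-j}$ in time polynomial in $j$. There $W$ drives the leading digits, and the last $\ell$ digits of each coordinate are independent and uniform up to error $o(\nu(s))$.

**Theorem 3.3 (Zero–one law).** *The following are equivalent.*

*(a) There are an efficient test $\varphi$, a regular alternative $(P_s)$ and a constant $c$ such that $\mathbb E_{P_s}\varphi\ge\alpha_s(\varphi)+s^{-c}$ for all large $s$.*

*(b) There is a training algorithm with the following property. Suppose $(A,B)$, with $B\in\{-1,1\}$, is generated by any unknown circuit of size at most $k$. Given $k$, $\varepsilon\in(0,1)$ and i.i.d. samples, the algorithm runs in time polynomial in $k/\varepsilon$. With probability at least $1-\varepsilon$, it returns a circuit $\hat g$ with*
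$$\mathbb E\big[(\hat g(A)-\mathbb E[B\mid A])^2\big]\le\varepsilon .$$

*(c) For every $c>0$ there is an efficient test with $\alpha_s(\varphi)\to0$ whose power tends to one uniformly over $\{P\in\mathcal P_s: I_P(X;Y\mid Z)\ge s^{-c}\}$.*

*The test in (c) can be taken to compare held-out squared losses with and without $X$, as STFR does.*

In the language of [22], statement (b) says that one efficient inductive bias is never misspecified. Suppose instead that every efficient training algorithm fails on some laws. Then every efficient test, whether or not it trains a model, has power at most $\alpha_s(\varphi)+s^{-c}$ for infinitely many $s$, against every regular alternative and for every $c$. Unconditional independence behaves differently: a permutation test is efficient, exactly valid, and detects $X=Y$.

The main step is from (a) to (b). We hash blocks of training data into the strings $(U,W)$ of (1). With the true labels, $U$ determines $W$, so the test sees a null. With labels of higher entropy, $(U,W)$ is nearly uniform, so the test sees $P_s$. The test thus objects to any predictor that is more uncertain than the truth, and Algorithm 1 below turns its objections into gradient steps. Only the null needs a small circuit. This matters because the predictors we build contain many copies of the test.

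### 3.2 One-way functions and pointwise level

A polynomial-time function is *one-way* if, for every $c$, every efficient algorithm inverts it on a random $k$-bit input with probability below $k^{-c}$ for all large $k$. It is *infinitely-often one-way* if this is required only for infinitely many $k$.

**Theorem 3.4.** *Suppose one-way functions exist. Let $P_s$ be within $\nu(s)$ of the law generated by a circuit of size at most $\sqrt s$ that can be printed in polynomial time. Suppose two independent draws of $Z$ coincide with negligible probability. Then every efficient test satisfies $\mathbb E_{P_s}\varphi\le\alpha_s(\varphi)+s^{-c}$ for every $c$ and all large $s$.*

One might hope to escape by giving up uniformity over the null. Call a sequence $P_s\in\mathcal P_s$ *explicit* if a fixed Turing machine prints its circuits in at most $s^2$ steps. A test has *pointwise level* $\alpha$ if $\limsup_s\mathbb E_{P_s}\varphi\le\alpha$ for every explicit sequence of nulls. Unlike in [26], the law here changes with $s$, so the sample stays polynomial in its complexity.

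**Theorem 3.5.** *Let $\alpha\in(0,1)$. The following are equivalent.*

*(a) Some efficient test of pointwise level $\alpha$ has $\liminf_s\mathbb E_{P_s}\varphi>\alpha$ for some regular alternative.*

*(b) Infinitely-often one-way functions do not exist.*

*(c) For every $c>0$, some efficient test has pointwise level zero and power tending to one along every explicit sequence with $I_{P_s}(X;Y\mid Z)\ge s^{-c}$.*

## 4 A training algorithm built from any test

Section 3 concerns one large model. We now show that a test contains a training algorithm for whichever model it was designed for.

Let $(A,B)$ be a random pair with $B\in[-1,1]$, and let $\mu(A)=\mathbb E[B\mid A]$. For a function $g$ with values in $[-1,1]$, let $P_g$ be the law of $(A,Y)$, where $Y\in\{-1,1\}$ and $\mathbb E[Y\mid A]=g(A)/2$. Let $\varphi$ be any test on $n$ such pairs. Let $\psi(a,u)$ be a known function, write $\psi_g(a)=\psi(a,g(a))$, and suppose $\|\psi_g\|^2\le K$ for all $g$, where $K\ge1$. Define
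$$\Omega(g)=\mathbb E_{P_g}\varphi-\mathbb E_{P_\mu}\varphi,\qquad \Lambda(g)=\langle\psi_g,\,g-\mu\rangle .$$
The first quantity measures how well the test tells simulated labels from real ones. The second is a calibration error. Algorithm 1 makes both small.

> **Algorithm 1: Training against a test**
>
> **Input:** $\varphi$, $\psi$, $K$, a tolerance $\delta\in(0,1]$, and samples of $(A,B)$.
>
> Set $\zeta=\delta^2/20$, $T=\lceil n/\zeta^2\rceil$ and $g_1=0$. For $t=1,\dots,T$, do the following, using $n$ fresh pairs and fresh randomness in each of steps 1–3.
>
> 1. Compute $\hat\Lambda_t=n^{-1}\sum_i\psi_{g_t}(A_i)\,(g_t(A_i)-B_i)$.
> 2. Run $\varphi$ with independent labels of means $g_t(A_i)/2$, and again with labels of means $B_i/2$. Let $\hat\Omega_t$ be the first output minus the second.
> 3. Draw $\lambda$ uniformly from $[0,1]$ and $J$ uniformly from $\{1,\dots,n\}$. Put $u_i=(\lambda g_t(A_i)+(1-\lambda)B_i)/2$. For $r=1,\dots,n$, store independent labels $Y^r_i$ of means $u_i$ and a seed for $\varphi$. Let $\varphi_r^\pm(a)$ be the output of $\varphi$ on $(A_i,Y_i^r)_{i\le n}$ with observation $J$ replaced by $(a,\pm1)$. Define $G_t=\frac12\sum_r(\varphi_r^+-\varphi_r^-)$.
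> 4. Set $g_{t+1}=\operatorname{clip}\big(g_t-\frac{\zeta}{2K}\hat\Lambda_t\psi_{g_t}-\frac\zeta n\hat\Omega_tG_t\big)$.
>
> **Return** $\hat g=g_\tau$, with $\tau$ uniform on $\{1,\dots,T\}$.

The algorithm uses $3nT=O(n^2/\delta^4)$ observations. One evaluation of $\hat g$ takes at most $2nT$ calls to $\varphi$, and training takes $O(n^2T^2)$ calls.

**Lemma 4.1.** *With probability at least $7/8$, $|\Omega(\hat g)|<\delta$ and $|\Lambda(\hat g)|\le3\sqrt{K/n}$.*

Now fix a law $P_{XZ}$, with $X$ real and $Z$ arbitrary, and put $f(Z)=\mathbb E[X\mid Z]$.

**Definition 4.2.** A test is *$(\varepsilon,\delta)$-informative at $P_{XZ}$* if $\mathbb E_P\varphi\ge\mathbb E_{P_0}\varphi+\delta$ whenever $P_0$ satisfies $H_0$ and $\theta(P)\ge\varepsilon$. Both laws range over those with marginal $P_{XZ}$ and $Y\in\{-1,1\}$.

A test with level $\alpha$ and power $\alpha+\delta$ at separation $\varepsilon$ qualifies. As with the CRT and the RBPT, no model is assumed for $Y$. We make two assumptions, with a constant $L\ge1$.

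**Assumption 4.3 (A second reading).** We have $\mathbb EX^2\le L^2$. The training data are i.i.d. triples $(X,Z,B)$ with $B\in[-1,1]$ and $B\perp X\mid Z$. There is a known nondecreasing $L$-Lipschitz function $v:[-1,1]\to[-L,L]$ such that $f(Z)=v(\mathbb E[B\mid Z])$.

**Assumption 4.4 (Overlap).** A known probability measure $Q$ satisfies $Q\le L\,P_{X\mid Z}$ almost surely.

A replicate of $X\in[-1,1]$ satisfies the first assumption. Under Gaussian noise, the second reading can be simulated. Neither assumption restricts how $f$ varies with $Z$.

**Theorem 4.5.** *Suppose Assumption 4.3 holds and $\varphi$ is $(\varepsilon,\delta)$-informative at $P_{XZ}$. Run Algorithm 1 with $A=(X,Z)$, $\psi((x,z),u)=v(u)-x$ and $K=4L^2$. With probability at least $7/8$,*
$$\|v\circ\hat g-f\|^2\le 2L\varepsilon+6L^2/\sqrt n.\tag{2}$$
*Suppose Assumption 4.4 also holds. Let $\hat f(z)$ be the average of $v(\hat g(x,z))$ over one or more independent draws $x\sim Q$. With probability at least $3/4$,*
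$$\|\hat f-f\|^2\le16L^2\varepsilon+48L^3/\sqrt n.\tag{3}$$

The proof builds on an observation in [22]: under $H_0$, a predictor that is not the Bayes predictor tends to use $X$. Here $\hat g$ predicts the second reading from $(X,Z)$. If it is calibrated but inaccurate, it must use $X$. Labels simulated from it then violate $H_0$, and the test notices. The final estimate $\hat f$ is a Rao-Blackwellized predictor, computed under a measure $Q$ that ignores $Z$ altogether.

We now specialize to $X=f(Z)+\sigma\xi$ with $|f|\le1$ and known $\sigma>0$. Let $\mathcal F=(\mathcal F_s)$ be any sequence of sets of pairs $(P_Z,f)$.

- $\mathcal F$ is *testable at $\sigma$* if, for every $c$, some efficient test is $(s^{-c},s^{-c'})$-informative at every member of $\mathcal F_s$, for some $c'$ and all large $s$.
- $\mathcal F$ is *trainable at $\sigma$* if, for every $c$, some efficient algorithm that sees only pairs $(X,Z)$ returns an efficiently computable $\hat f$ with $\|\hat f-f\|^2\le s^{-c}$. It must succeed with probability at least $3/4$, at every member of $\mathcal F_s$ and for all large $s$.

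**Corollary 4.6 (Testing and training).** *Let $0<\sigma_0<\sigma$. A test that is $(\varepsilon,\delta)$-informative at $(P_Z,f,\sigma)$ yields (3) with probability at least $3/4$, for some $L=L(\sigma_0,\sigma)$, from $O(n^2/\delta^4)$ ordinary pairs $(X,Z)$ with noise $\sigma_0$. For every $\mathcal F$,*
$$\text{trainable at }\sigma\ \Longrightarrow\ \text{testable at }\sigma\ \Longrightarrow\ \text{trainable at }\sigma_0 .$$
*In particular, the suprema of the testable and the trainable noise levels coincide.*

Every hardness result for noisy regression is therefore a hardness result for CI testing. The reduction also has a positive use, because predictors can be compared on held-out data.

**Corollary 4.7 (Combining tests).** *Fix $0<\sigma_0<\sigma$ and $\alpha\in(0,1/2)$, and consider data with noise $\sigma_0$ and $|Y|\le1$. Given $\delta$ and $M$ tests on $n$ observations, there is a regression-based test that uses $\operatorname{poly}(n,M,1/\delta)$ observations, operations and calls, and has the following properties.*

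*(Type-I error) Its level is at most $\alpha$ for every $(P_Z,f)$.*

*(Type-II error) Suppose at least one of the $M$ tests is $(\varepsilon,\delta)$-informative at $(P_Z,f,\sigma)$. Then its power is at least $1-2\alpha$ whenever $|\theta(P)|\ge C(\varepsilon+n^{-1/2})^{1/2}$, where $C=C(\sigma_0,\sigma)$.*

**Recovering the oracle CRT and RBPT.** Suppose a procedure uses $P_{X\mid Z}$ only through $R$ draws, spread evenly over the observed values of $Z$. The CRT and the Monte Carlo RBPT are examples. By Pinsker's inequality, substituting $N(\hat f(Z),\sigma_0^2)$ changes its rejection probability by at most $\sqrt R\,\|\hat f-f\|/(2\sigma_0)$, under nulls and alternatives alike. So if $\mathcal F$ is testable at $\sigma$, the oracle versions of these tests can be reproduced efficiently at $\sigma_0$.

## 5 Examples

**Example 5.1 (Hardness with one neuron).** The obstruction of Section 3 also arises with Gaussian covariates and $d$ parameters. Let $Z\sim N(0,I_d)$, $X=W+\xi_1$ and $Y=W+\xi_2$. Under the alternative, $W\sim N(0,1)$ is independent of $Z$. Under the null,
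$$W=\Psi(\sqrt d\,\langle u,Z\rangle),\qquad\Psi(t)=\Phi^{-1}(t\bmod 1),$$
for an unknown unit vector $u$. Exhaustive search separates the two hypotheses with $O(d\log d)$ observations.

Now assume that continuous learning with errors is hard. That is, for every $c>0$ and uniformly random $u$, efficient algorithms have negligible advantage in telling samples of $(Z,\ \sqrt d\langle u,Z\rangle+d^{-c}\xi\bmod1)$ from samples whose second coordinate is uniform and independent. This follows from the worst-case quantum hardness of lattice problems [3], and was applied to learning periodic neurons in [25]. Then the power of every efficient test exceeds its level by at most a negligible amount.

**Example 5.2 (The square is necessary).** Let $Z$ be uniform on $\{1,\dots,d\}$, let $X\in\{-1,1\}$ with $|f|\le1/2$, and let $B$ be a replicate of $X$. Both assumptions hold with $L=2$. For each fixed $\varepsilon$, one test with $n=O(\sqrt d)$ is $(\varepsilon,1/2)$-informative for all $f$. Training to error below $1/32$ needs more than $d/2$ triples. Thus the $n^2$ observations in Theorem 4.5 cannot be reduced to $o(n^2)$.

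**Example 5.3 (Overlap is necessary).** Let $Z$ be a uniform string, let $f$ be a pseudorandom function with values $\pm1$, and let $X-f(Z)$ be independent noise, uniform on $[-1/2,1/2]$. Assumption 4.3 holds with $B=\operatorname{sign}X$. The exact residual $X-\operatorname{sign}X$ is observed, so testing is easy. No efficient algorithm predicts $f(Z)$ from $Z$. Here (2) is attainable and (3) is not.

**Example 5.4 (The second reading is necessary).** Fix $\varepsilon\in(0,1/2)$. There is a family of laws $P_{XZ}$ with binary $X$ and overlap, each equipped with a test on $n$ observations that is $(\varepsilon,1-o(1))$-informative, for which the following holds. Every algorithm that uses $e^{o(n)}$ pairs $(X,Z)$ and black-box calls to the test has worst-case expected squared error at least $1/4-o(1)$.

## 6 Conclusion

In the settings studied here, failures of training are an obstacle to every efficient CI test. For the model of all small circuits, the weakest useful test already provides a universal training algorithm. For any bounded regression model with Gaussian noise, regression-based tests do what any test can do, up to polynomial cost and an arbitrarily small change in the noise level.

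**Limitations and future work.** The polynomial overheads are large, and we do not propose Algorithm 1 for routine use. Theorem 3.3 starts from a regular alternative, and we do not know whether it extends to all the alternatives of Theorem 3.4. Theorem 4.5 requires power for every outcome mechanism with $\theta\ge\varepsilon$. A test that also models $Y$, and seeks power only within that model, may be easier to obtain. Characterizing when it is remains open.

## A Technical proofs

### A.1 Training against a test

**Proof of Lemma 4.1.** Condition on $g=g_t$ and drop the index $t$. Then $\hat\Lambda$, $\hat\Omega$ and $G$ are independent, and
$$\mathbb E\hat\Lambda=\Lambda(g),\qquad\mathbb E\hat\Lambda^2\le\Lambda(g)^2+4K/n,\qquad\mathbb E\hat\Omega=\Omega(g),\qquad|\hat\Omega|\le1.$$
We claim that
$$\mathbb E\|G\|^2\le n,\qquad\mathbb E\langle G,g-\mu\rangle=2\Omega(g).\tag{4}$$

Given $A_1,\dots,A_n$, let $F(u)$ be the rejection probability of $\varphi$ with independent labels of means $u_1,\dots,u_n$. This function is multilinear, so $\partial_jF$ does not depend on $u_j$, and $\operatorname{Cov}(\varphi,Y_j)=(1-u_j^2)\partial_jF$. The standardized labels are orthonormal, so Bessel's inequality gives
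$$\textstyle\sum_j(1-u_j^2)(\partial_jF)^2\le\operatorname{Var}\varphi\le1/4.$$
In step 3 we have $|u_j|\le1/2$, and hence $\sum_j(\partial_jF)^2\le1/3$.

The function $G$ does not depend on $(A_J,B_J)$. We may therefore compute both expectations in (4) by evaluating at $A_J$. Given $\lambda$, $J$ and the pairs, $G(A_J)$ is a sum of $n$ independent terms in $[-1/2,1/2]$, each with mean $\partial_JF(u)$. Thus
$$\mathbb E\|G\|^2\le n^2\,\mathbb E(\partial_JF)^2+n/4\le n/3+n/4\le n.$$

Given $\lambda$, the labeled pairs of step 3 are i.i.d. with law $P_{\mu+\lambda(g-\mu)}$. Since $\partial_jF$ does not depend on $B_j$,
$$\frac{d}{d\lambda}\mathbb E_{P_{\mu+\lambda(g-\mu)}}\varphi=\frac12\sum_j\mathbb E\big[\partial_jF\cdot(g(A_j)-B_j)\mid\lambda\big]=\frac12\sum_j\mathbb E\big[\partial_jF\cdot(g-\mu)(A_j)\mid\lambda\big].$$
The right side equals $\frac12\mathbb E[\langle G,g-\mu\rangle\mid\lambda]$. Integrating over $\lambda$ proves (4).

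Clipping does not increase the distance to $\mu$. Expanding the square and using $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ gives
$$\begin{aligned}\mathbb E\|g_{t+1}-\mu\|^2-\|g-\mu\|^2&\le-\frac\zeta K\Lambda(g)^2-\frac{4\zeta}n\Omega(g)^2+\frac{\zeta^2}{2K}\Big(\Lambda(g)^2+\frac{4K}n\Big)+\frac{2\zeta^2}n\\&\le-\frac\zeta{2K}\Lambda(g)^2-\frac{4\zeta}n\Omega(g)^2+\frac{4\zeta^2}n .\end{aligned}$$
Average over $t$, using $\|g_1-\mu\|^2\le1$ and $1/T\le\zeta^2/n$:
$$\frac\zeta{2K}\mathbb E\Lambda(\hat g)^2+\frac{4\zeta}n\mathbb E\Omega(\hat g)^2\le\frac{5\zeta^2}n .$$
So $\mathbb E\Omega(\hat g)^2\le\delta^2/16$ and $\mathbb E\Lambda(\hat g)^2\le K/(2n)$. By Markov's inequality, the conclusion fails with probability at most $1/16+1/18<1/8$. ∎

### A.2 The zero–one law

Let $h$ be a uniformly random binary Toeplitz matrix with $r$ rows and $M$ columns. It is described by a seed of $M+r-1$ uniform bits. We use two standard facts (see [9] for the second).

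- **(H1)** For $x\ne x'$, the vector $hx-hx'$ is uniform over $\mathbb F_2^r$.
- **(H2)** If $V$ is independent of $h$ and its atoms have mass at most $2^{-r-e}$, then $(\text{seed},hV)$ is within $2^{-e/2}$ of uniform.

We also use the following observation.

- **(N)** If $W$ is replaced in (1) by a function of $U$, then $H_0$ holds, whatever the law of $U$. Indeed, $Z$ then determines $W$, and $Z$, $V_1$, $V_2$ are independent.

**Proof of Theorem 3.3, (a) ⇒ (b).** Let $\varphi$ use $n=n(s)$ observations. Let $(A,B)$ be generated by a circuit of size at most $k$, and define $\mu$ and $P_g$ as in Section 4. Put $k'=k+2$. For every $g$, a draw from $P_g$ can be written with $k'$ bits, and each atom of $P_g$ has mass at least $2^{-k'}$. The law $P_\mu$ is generated by a circuit of size $O(k)$, which flips $B$ with probability $1/4$.

*Step 1: parameters.* Take the least $s\ge s_0$ with $\ell\ge(k'/\varepsilon)^{12}$. The constant $s_0$ depends only on the test and the alternative, and is large enough for the inequalities below. Then $s$ is polynomial in $k/\varepsilon$. Set
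$$b=\lceil\ell^{2/3}\rceil,\qquad M=bk'\le2\ell^{3/4},\qquad\Delta=b\varepsilon/8\ge\ell^{7/12}/8\ge w+1 .$$
Let $V\in\{0,1\}^M$ be a block of $b$ independent draws from $P_g$. By Hoeffding's inequality,
$$\Pr\big(|-\log P_g^{\otimes b}(V)-bH(P_g)|>\Delta\big)\le2e^{-b\varepsilon^2/(32k'^2)}\le2e^{-\sqrt\ell/32}=:\rho.\tag{5}$$

*Step 2: a test on blocks.* For $1\le j\le2M$, convert a block into a triple as follows. Draw a fresh Toeplitz matrix $h$ with $j+w$ rows. Let $U$ consist of its seed, the first $j$ bits of $hV$, and fresh uniform bits up to length $\ell$. This fits because $5M+w\le\ell$. Let $W$ be the last $w$ bits of $hV$, and apply (1). Let $\varphi_j$ be the test on $nb$ pairs that converts $n$ blocks and then runs $\varphi$. We analyze
$$j^*=\lceil bH(P_\mu)+2\Delta\rceil\le2M .$$

*Step 3: true labels give a null.* When $g=\mu$, the triple is generated by a circuit of size $O(bk+M^2+\ell+\sqrt s)=O(s^{3/4})$, which is at most $s$. Let $\mathcal T$ be the set of blocks with mass at least $2^{-bH(P_\mu)-\Delta}$. Then $|\mathcal T|\le2^{j^*-\Delta}$.

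By (5) and (H1), except with probability $\rho+2^{-\Delta}\le\nu(s)$, the block $V$ is the unique member of $\mathcal T$ whose hash begins with the $j^*$ bits recorded in $U$. On that event, $W$ equals a fixed function of $U$. By (N), the law of the triple is within $\nu(s)$ of a null, and that null belongs to $\mathcal P_s$. Hence
$$\mathbb E_{P_\mu}\varphi_{j^*}\le\alpha_s(\varphi)+n\nu(s).$$

*Step 4: labels of higher entropy give the alternative.* Let $g$ be any function with $H(P_g)\ge H(P_\mu)+\varepsilon$. Then
$$bH(P_g)-\Delta\ge bH(P_\mu)+7\Delta\ge j^*+w+4\Delta .$$
Conditionally on the complement of the event in (5), the atoms of $V$ have mass at most $2^{-(j^*+w)-(4\Delta-1)}$. By (H2), $(U,W)$ is within $\rho+2^{-\Delta}\le\nu(s)$ of uniform. Hence
$$\mathbb E_{P_g}\varphi_{j^*}\ge\mathbb E_{P_s}\varphi-2n\nu(s).$$
Put $\delta=s^{-c}/2$, so that $3n\nu(s)\le\delta$. Steps 3 and 4 show that, for the test $\varphi_{j^*}$,
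$$\Omega(g)<\delta\quad\Longrightarrow\quad H(P_g)-H(P_\mu)<\varepsilon.\tag{6}$$

*Step 5: training.* Let $\eta(x)$ be the entropy in nats of a sign with mean $x$. Then $\eta'=-\operatorname{artanh}$ and $\eta''\le-1$, so
$$\eta(\mu/2)\le\eta(g/2)+\tfrac12\operatorname{artanh}(g/2)(g-\mu)-\tfrac18(g-\mu)^2 .$$
Take $\psi(a,u)=\operatorname{artanh}(u/2)$ and $K=1$. The laws $P_g$ and $P_\mu$ have the same $A$-marginal, so integrating gives
$$\|g-\mu\|^2\le8\ln2\,\big(H(P_g)-H(P_\mu)\big)+4\Lambda(g).$$
Run Algorithm 1 with $\varphi_{j^*}$. By Lemma 4.1 and (6), with probability at least $7/8$,
$$\|\hat g-\mu\|^2\le6\varepsilon+12/\sqrt{nb}\le7\varepsilon .$$

Since $j^*$ is unknown, we run the algorithm $O(\log(2/\varepsilon))$ times for each $j\le2M$. We keep the predictor with the smallest squared loss on a held-out sample of polynomial size. By Hoeffding's inequality, its error is at most $8\varepsilon$ with probability at least $1-\varepsilon$.

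Finally, round all numbers to polynomially many bits, and couple the rounded run with the exact one. While their sampled labels agree, they have the same $G_t$ and $\hat\Omega_t$. The uniform error in $g_t$ then grows by at most a constant factor per round, plus the new rounding error. With enough bits, the two runs therefore agree to exponentially small error, except with exponentially small probability. The total time is polynomial in $k/\varepsilon$, and rescaling $\varepsilon$ gives (b).

**(b) ⇒ (c).** Write $Y=(Y_1,\dots,Y_p)$ with $p\le s$ and $Y_i\in\{-1,1\}$. Define
$$D_i=\mathbb E[Y_i\mid X,Z,Y_{<i}]-\mathbb E[Y_i\mid Z,Y_{<i}],\qquad\Gamma(P)=\textstyle\sum_i\mathbb ED_i^2 .$$
Under $H_0$, $\Gamma(P)=0$. The binary entropy function satisfies $|H_2(x)-H_2(y)|\le H_2(|x-y|)\le2\sqrt{|x-y|}$. Therefore
$$I(X;Y_i\mid Z,Y_{<i})\le\sqrt2\,(\mathbb ED_i^2)^{1/4}.$$
By the chain rule, $I_P(X;Y\mid Z)\ge s^{-c}$ implies $\Gamma(P)\ge\Gamma_0:=s^{-4c-4}/4$.

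Each $\mathbb ED_i^2$ is a difference of two Bayes risks for squared loss. Replacing $P$ by its nearby circuit law therefore changes $\Gamma$ by at most $8s\nu(s)$. It also changes the law of a polynomial sample by a negligible amount. So we may work under the circuit law.

Use (b) with $\varepsilon=\Gamma_0/(16s)$ to train the $2p$ predictors, and clip them. Estimate the summed loss difference to within $\Gamma_0/8$ on a held-out sample of polynomial size. With probability tending to one uniformly over $\mathcal P_s$, the estimate is within $\Gamma_0/3$ of $\Gamma(P)$. Reject when it exceeds $\Gamma_0/2$.

**(c) ⇒ (a).** Take $Z=U$, and let $X=Y$ be the first bit of $W$. This alternative is regular and has $I(X;Y\mid Z)=1$. ∎

### A.3 One-way functions

We use three published results.

- **(C1)** [7, 9] If one-way functions exist, there is a polynomial-time family $F_\kappa:\{0,1\}^k\to\{0,1\}$ with keys $\kappa\in\{0,1\}^k$ such that efficient oracle algorithms have negligible advantage in telling a random member from a uniformly random function.
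- **(C2)** [9] Suppose that, for every polynomial-time map from $k$ to $k+1$ bits, some efficient algorithm tells its output from uniform with inverse-polynomial advantage for all large $k$. Then infinitely-often one-way functions do not exist.
- **(C3)** [14]; see also [13]. Suppose infinitely-often one-way functions do not exist. For every polynomial-time $F$ and every $c$, there is an efficient algorithm $\mathcal I$ such that $(\mathcal I(F(R)),F(R))$ is within $k^{-c}$ of $(R,F(R))$, for $R$ uniform on $\{0,1\}^k$ and all large $k$.

**Proof of Theorem 3.4.** Suppose the power exceeds $\alpha_s(\varphi)+s^{-c}$ for infinitely many $s$. Let $N$ be the least power of two above $10n^2s^c$. Choose the key length $k$ to be a small enough power of $s$ that $F_\kappa$ has circuits of size at most $s^{1/4}$.

Given an oracle $F$, build a table of $N$ triples. The $i$th triple is the output of the alternative's circuit on the bits $F(i,1),F(i,2),\dots$. If two entries share a value of $Z$, output $0$. Otherwise, run $\varphi$ on $n$ uniform draws from the table.

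Suppose $F=F_\kappa$. The uniform law on the table is generated by a circuit of size at most $s$. If there are no ties, $Z$ determines $(X,Y)$, so this law is a null. The output is therefore $1$ with probability at most $\alpha_s(\varphi)$.

Suppose $F$ is uniformly random. Then the entries are i.i.d., ties have negligible probability, and the sampled indices repeat with probability at most $n^2/N$. The output is $1$ with probability at least $\mathbb E_{P_s}\varphi-s^{-c}/5$ for large $s$.

This contradicts (C1). An attacker given only $k$ can find a suitable $s$ by estimating its own advantage at each of the polynomially many candidates. ∎

**Proof of Theorem 3.5.** *(a) ⇒ (b).* Take any polynomial-time map from $k$ to $k+1$ bits. Iterate it in the usual way, keeping $k$ bits of state and emitting one bit per step, to obtain $5w$ bits. Let $k=\lfloor w^{\gamma'}\rfloor$, with $\gamma'\in(0,1)$ small enough that the resulting circuit can be printed in $O(w^2)$ steps.

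Given $V\in\{0,1\}^{5w}$, draw a Toeplitz matrix $h$ with $3w$ rows. Let $U$ consist of its seed, the first $2w$ bits of $hV$, and uniform padding. Let $W$ be the last $w$ bits of $hV$, and apply (1).

If $V$ is uniform, (H2) shows that the triple is within $2^{-w}+\nu(s)$ of $P_s$. If $V$ is the generator's output, it takes at most $2^k$ values. By (H1), $U$ then determines $V$ except with probability $2^{k-2w}\le\nu(s)$. By (N), the triple is within $\nu(s)$ of an explicit sequence of nulls.

So $\varphi$, applied to $n$ independent copies, has constant advantage for all large $s$. A hybrid argument over the copies and the iterations gives inverse-polynomial advantage against the original map for all large $k$. Now apply (C2).

*(b) ⇒ (c).* Let $F$ take as input a machine index $e$ and a coordinate $i$, each of $\lceil\log s\rceil$ bits, a flag, and a string $R\in\{0,1\}^s$. It runs machine $e$ for $s^2$ steps and evaluates the printed circuit on $R$. It outputs $(1^s,e,i,\text{flag},A)$, where $A$ is $(X,Z,Y_{<i})$ or $(Z,Y_{<i})$ according to the flag. Malformed cases receive a default value of $A$.

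Apply (C3) with error at most $s^{-c'}$. Given any fixed $(e,i,\text{flag})$, the error is at most $8s^{2-c'}$. From $A$, run the inverter and recompute the bit $Y_i$ from the string it returns. The conditional mean of this bit is within $16s^{2-c'}$ of $\mathbb E[Y_i\mid A]$ in $L^1$. Averaging over $s^{c'}$ stored seeds gives a predictor with expected squared error $O(s^{2-c'})$.

An explicit sequence has a fixed machine $e$, which is among the $O(s)$ candidates once $s$ is large. Select among the candidates by held-out loss. For $c'$ large enough, Markov's inequality shows that this supplies all the predictors needed in the proof of (b) ⇒ (c) in Theorem 3.3, with probability tending to one. The rest of that proof is unchanged.

*(c) ⇒ (a).* Use the same alternative as in Theorem 3.3. ∎

### A.4 Arbitrary model classes

**Proof of Theorem 4.5.** We have $\|\psi_g\|\le2L$, so Lemma 4.1 applies. Since $B\perp X\mid Z$, the function $\mu$ depends only on $Z$. Thus $P_\mu$ is a null, $f=v\circ\mu$, and $\langle X-f,\mu\rangle=0$. Also $\langle X-f,g\rangle=2\theta(P_g)$. Hence
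$$\Lambda(g)=\langle v\circ g-v\circ\mu,\ g-\mu\rangle-2\theta(P_g)\ \ge\ L^{-1}\|v\circ g-f\|^2-2\theta(P_g),$$
because $v$ is nondecreasing and $L$-Lipschitz.

On the event of Lemma 4.1, $\Omega(\hat g)<\delta$. Since $\varphi$ is informative, this forces $\theta(P_{\hat g})<\varepsilon$. On the same event $\Lambda(\hat g)\le6L/\sqrt n$, and (2) follows.

By Jensen's inequality and Assumption 4.4,
$$\mathbb E\big[\|\hat f-f\|^2\mid\hat g\big]\le\iint\big(v(\hat g(x,z))-f(z)\big)^2\,Q(dx)P_Z(dz)\le L\|v\circ\hat g-f\|^2 .$$
Markov's inequality with factor 8 gives (3). ∎

**Lemma A.1.** *Let $X=f(Z)+\sigma\xi$ with $|f|\le1$, and let $|Y|\le1$. Fix $\hat f$ with $|\hat f|\le1$. From $n'$ observations, form the residuals $R_i=X_i-\hat f(Z_i)$, and put $r=2(4+\sigma^2)/\sqrt{\alpha n'}$. Reject when*
$$\big|\overline{YR}\big|>r+\big(\overline{R^2}-\sigma^2+r\big)_+^{1/2},$$
*where bars denote sample means. This test has level at most $\alpha$. Its power is at least $1-\alpha$ if $|\theta(P)|>2\|\hat f-f\|+2r+\sqrt{2r}$.*

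*Proof.* Write $e=\|\hat f-f\|$. Then $|\mathbb E[YR]-\theta(P)|\le e$ and $\mathbb ER^2=\sigma^2+e^2$. The variances of $YR$ and $R^2$ sum to at most $4(4+\sigma^2)^2$. By Chebyshev's inequality, both sample means are within $r$ of their expectations with probability at least $1-\alpha$. On that event, $|\overline{YR}-\theta(P)|\le e+r$, and the threshold lies between $e+r$ and $e+r+\sqrt{2r}$. Both claims follow. ∎

**Proof of Corollary 4.6.** Let $X_0=f(Z)+\sigma_0\xi_1$ be observed. Put $\omega^2=\sigma^2-\sigma_0^2$ and $\sigma_1=\sigma_0\sigma/\omega$, and simulate
$$X=X_0+\omega\xi_2,\qquad X'=X_0-(\sigma_0^2/\omega)\xi_2 .$$
Given $Z$, these variables are jointly normal and uncorrelated. Both have mean $f(Z)$, and their variances are $\sigma^2$ and $\sigma_1^2$.

Let $B=\operatorname{sign}X'$, so that $\mathbb E[B\mid Z]=2\Phi(f(Z)/\sigma_1)-1$. Assumption 4.3 holds with
$$v(u)=\operatorname{clip}\big(\sigma_1\Phi^{-1}((1+u)/2)\big).$$
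On $[-1,1]$, the density of $N(f(Z),\sigma^2)$ is at least $(2\pi\sigma^2)^{-1/2}e^{-2/\sigma^2}$. So Assumption 4.4 holds with $Q$ uniform on $[-1,1]$, and Theorem 4.5 gives the first claim.

A test may ignore observations, so $n$ can be enlarged to make $n^{-1/2}$ any inverse polynomial. This proves the second implication. For the first implication, clip the trained predictor and apply Lemma A.1 with $\alpha=1/8$. The resulting test has level at most $1/8$ and power at least $5/8$. ∎

**Proof of Corollary 4.7.** Run the algorithm of Corollary 4.6 independently $\lceil\log(2/\alpha)\rceil$ times with each test. If one test is informative, some candidate satisfies (3) with probability at least $1-\alpha/2$.

Select the candidate with the smallest held-out squared loss. By Chebyshev's inequality, $O(Mn)$ observations estimate all the risks to within $n^{-1/2}$ with probability at least $1-\alpha/2$. The selected predictor then satisfies (3) up to an extra $2n^{-1/2}$.

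Apply Lemma A.1 at noise $\sigma_0$ on fresh data, with $n'=O(n)$ chosen so that $r\le n^{-1/2}$. Its level guarantee holds whichever predictor was selected, and its power guarantee gives the second claim. ∎

### A.5 Examples

**Example 5.1.** Map a sample $(Z,S)$ of the lattice problem to $(\Psi(S)+\xi_1,\Psi(S)+\xi_2,Z)$. A uniform $S$ gives the alternative exactly.

Otherwise $S=S_0+d^{-c}\xi\bmod1$, where $S_0=\sqrt d\langle u,Z\rangle\bmod 1$ has density between $1/2$ and $2$. Put $r=d^{-c/2}$. Except with probability $O(r)$, we have $S_0\in[r,1-r]$ and $d^{-c}|\xi|\le r/2$. Since $(\Phi^{-1})'(x)=O(1/\min(x,1-x))$, it follows that $|\Psi(S)-\Psi(S_0)|=O(r|\xi|)$. After the Gaussian noise is added, each triple is within $O(r)$ of the null indexed by $u$. Power minus level is therefore at most $O(nd^{-c/2})$ plus a negligible term, for every $c$.

For the exhaustive test, let $\kappa=-\int_0^1\Psi(t)\sin(2\pi t)\,dt$. The product $\Psi(t)\sin(2\pi t)$ is nonpositive, and $\kappa>0$. Consider the sample means of $X\sin(2\pi\sqrt d\langle u',Z\rangle)$, with $u'$ in a net of the sphere of radius $\kappa/(36\sqrt d)$. The net has $e^{O(d\log d)}$ points.

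Under a null, the expectation at $u$ is at most $-\kappa/2$. By Cauchy–Schwarz, the expectation at the nearest net point is at most $-\kappa/4$. Under the alternative, each sample mean is centered and sub-Gaussian with variance proxy $2/n$. Reject when all the means exceed $-\kappa/8$. Both errors tend to zero for $n\ge Cd\log d$ with $C$ a large constant.

**Example 5.2.** The statistic
$$\overline{XY}-\frac d{n(n-1)}\sum_{i\ne j}\mathbf 1\{Z_i=Z_j\}X_iY_j$$
is unbiased for $\theta(P)$. The kernel $d\,\mathbf 1\{Z_1=Z_2\}X_1Y_2$ has second moment $d$, and its first-order projections are bounded by one. The variance is therefore $O(1/n+d/n^2)$, and thresholding at $\varepsilon/2$ gives the test.

For training, draw the values $f(z)=\pm1/2$ independently and uniformly. With at most $d/2$ triples, at least $d/2$ values of $Z$ are unseen. Given the data, each of them independently incurs squared error at least $1/4$ with probability at least $1/2$. So $\|\hat f-f\|^2\ge1/32$ with probability tending to one.

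**Example 5.4.** Let $Z$ be uniform on $\{0,1\}^n$, and let $\chi$ be a function from $\{0,1\}^n$ to $\{-1,1\}$. Let $X=\chi(Z)$ with probability $3/4$ and $X=-\chi(Z)$ otherwise, so that $f=\chi/2$. For signs $x,y$, define
$$E_{xy}=\frac1n\sum_i\mathbf 1\{X_i=x,Y_i=y\}\big(X_i\chi(Z_i)-\tfrac12\big).$$
The oracle estimate of $\theta$ is
$$\hat\theta=\overline{Y(X-f(Z))}=\tfrac34\overline{XY}-\tfrac12\textstyle\sum_{x,y}xyE_{xy}.$$
If the $Z_i$ are distinct and $\max E_{xy}>\varepsilon/40$, the test rejects when $\hat\theta>\varepsilon/2$. Otherwise it follows the *default rule*, which rejects when $\frac34\overline{XY}>\varepsilon/2$ and does not involve $\chi$.

Take any law with this $(X,Z)$-marginal. With probability $1-o(1)$, uniformly, the $Z_i$ are distinct, $|\sum E_{xy}|\le\varepsilon/40$, and $|\hat\theta-\theta|\le\varepsilon/4$. If the default rule is used on this event, then $\sum|E_{xy}|\le9\varepsilon/40$, so its statistic is within $\varepsilon/8$ of $\hat\theta$. The test is therefore $(\varepsilon,1-o(1))$-informative.

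Now draw $\chi$ uniformly. Run any training algorithm, followed by its prediction at a fresh $Z$, with every call answered by the default rule. With probability $1-o(1)$, the training values of $Z$ and the fresh value are all distinct. Given everything the algorithm sees, the values $\chi(z)$ are then independent with means in $[-1/2,1/2]$.

By Hoeffding's inequality, the real test would leave the default rule on any given call with probability at most $4e^{-n\varepsilon^2/3200}$. With $e^{o(n)}$ calls, the real run therefore agrees with this one with probability $1-o(1)$. In this run, $\chi$ at the fresh point is a fair sign independent of the prediction. The expected squared error, averaged over $\chi$, is thus at least $1/4-o(1)$.
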